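# Limits of Model-Preserving Reductions to LTL Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem, Schewe and Khalimov reduce CTL\* synthesis to LTL synthesis by giving the system new outputs. Their reduction preserves models: hiding the new outputs in the models of the LTL formula yields exactly the models of the CTL\* formula. We prove two limits on all reductions with this property. First, no algorithm always uses the least number of new outputs. For every fixed $h\ge1$, it is undecidable whether $h$ new outputs suffice for a CTL\* formula with one input and one output, even when a translation with $h+1$ new outputs is supplied. When that one output can be saved, the growth of the LTL formula has no computable bound. Second, for ATL\* with agents that control the inputs, doubly exponentially many new outputs are sufficient and, in the worst case, necessary.

## 1 Introduction

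Reactive synthesis asks for a system that meets a temporal specification whatever inputs it receives. The problem is 2EXPTIME-complete both for LTL [16] and for the more expressive CTL\* [9], but most tools support only LTL.

An LTL formula judges each path of a system separately, whereas a CTL\* formula can relate different paths. For example, $\mathsf{AX}\,g\lor\mathsf{AX}\,\neg g$ says that all successors agree on $g$. LTL can express this once the system has a new output $p$ that announces the value: we require $p\leftrightarrow\mathsf X g$ and hide $p$ afterwards.

Bloem, Schewe and Khalimov [3] handle all of CTL\* with such *hidden outputs*, using up to exponentially many. Their theorem states that realisability is preserved. Their argument gives more, since it annotates an arbitrary model: after hiding, the two formulas have the same models. We call a translation with this property an *encoding*. They suggest trying fewer witness identifiers, and hence fewer outputs, and they propose extending the method to ATL\*. We show how far encodings can go in both directions.

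- For every fixed $h\ge1$, it is undecidable whether a CTL\* formula has an LTL encoding with $h$ hidden outputs (Theorem 1).
- Going from $h+1$ to $h$ hidden outputs can increase the size of the LTL encoding beyond every computable bound (Theorem 2).
- Some ATL\* formulas of size $O(n)$ need more than $2^{2^n-n-2}$ hidden outputs in every encoding, and doubly exponentially many always suffice (Theorem 4).

These results depend on the requirement to preserve models. A reduction that preserves only realisability could solve the problem itself and return true or false.

The idea is that subtrees can coordinate only through the hidden outputs of their ancestors. An encoding therefore covers the models by a limited number of Cartesian products, or *boxes*. We design a formula that uses up every available box and leaves one binary choice for each vertex of a graph. The boxes cover all models only if these choices colour the graph properly, and the graph describes a counter machine.

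Earlier work concerns the case without hidden outputs. Clarke and Draghicescu [6] characterised the CTL\* formulas expressible in LTL over Kripke structures. The analogue for finite trees, recognisability by a deterministic top-down automaton, is decidable [19, 15, 12]. Our construction shows that allowing two transitions per state and symbol makes this question undecidable (Theorem 3).

Closest in technique are Barceló, Figueira and Morvan [2]. They colour configuration graphs to show that *separating* automatic relations by a fixed number $k\ge2$ of products is undecidable, while *defining* a relation in this way is decidable. We also use colourings of configuration graphs, but must force them by a definability question. Counting boxes by fooling sets is standard in communication complexity [11].

Section 2 fixes the terminology. Section 3 proves the results on CTL\* and tree automata, Section 4 treats ATL\*, and Section 5 lists open questions.

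## 2 Definitions

Notation: $[i,j]=\{i,\dots,j\}$ and $[k]=[1,k]$. Words of integers are compared componentwise. For words $l\le u$, the set $[l,u]$ consists of the words $\gamma$ with $l\le\gamma\le u$.

### 2.1 Trees and Logics

For inputs $I$ and outputs $O$, a *tree* is a map $t:(2^I)^*\to2^O$. An input sequence $e_0e_1\dots$ visits the nodes $v_i=e_0\dots e_{i-1}$. At position $i$ of this path, the true propositions are $t(v_i)\cup e_i$. LTL and CTL\* have their usual semantics under this convention, as in [3].

For ATL\* [1], each input is controlled by an agent. For $J\subseteq I$, the state formula $\langle\!\langle J\rangle\!\rangle\varphi$ holds in a node $v$ iff there is a strategy $f:(2^I)^*\to2^J$ such that every path from $v$ that follows $f$ satisfies $\varphi$. A path follows $f$ if it leaves each node $w$ in a direction $e$ with $e\cap J=f(w)$.

### 2.2 Encodings

Let $\Gamma$ be a finite set of *hidden letters*. An *annotation* is a map $a:(2^I)^*\to\Gamma$. The *traces* of an annotated tree are the words $(t(v_i),a(v_i),e_i)_{i\ge0}$, one for each input sequence.

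A set $W$ of traces is an *encoding* of $\Phi$ if, for every tree $t$,
$$t\models\Phi\iff t\text{ has an annotation all of whose traces are in }W.$$
It is an *$h$-encoding* if $\Gamma=2^H$ for a set $H$ of $h$ new outputs. It is an *LTL $h$-encoding* if, in addition, $W$ is given by an LTL formula over $I\cup O\cup H$.

### 2.3 Classical Results

We use three known facts.

- **(F1)** Every first-order sentence over infinite words, with order and letter predicates, can be effectively translated into an equivalent LTL formula [8, 7].
- **(F2)** The monadic second-order theory of the infinite binary tree is decidable [17].
- **(F3)** Consider deterministic two-counter machines started with empty counters, with an accepting and a rejecting halting state. No decidable set contains all machines that accept and no machine that rejects [13, 18].

## 3 Minimising Hidden Outputs for CTL\*

We translate a counter machine into a CTL\* formula in five steps, and then draw consequences for formula size and for tree automata.

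### The Construction

**Step A (encodings are covers by boxes).** A *box* is a set of the form $B_1\times\dots\times B_k$. Let $N$ be a finite, nonempty, prefix-closed set of nodes with fixed outputs. Let $v_1,\dots,v_k$ be the nodes outside $N$ whose parent is in $N$. A tuple $(t_1,\dots,t_k)$ of trees describes the tree that has subtree $t_i$ at $v_i$.

**Lemma 1.** *If $\Phi$ has an encoding with $d$ hidden letters, then the tuples describing models of $\Phi$ form a union of at most $d^{|N|}$ boxes.*

*Proof.* Fix $\alpha:N\to\Gamma$. Every path passes through exactly one $v_i$. Its trace depends only on the path, on $\alpha$, and on the annotated subtree at $v_i$. Let $B_{\alpha,i}$ be the set of subtrees that can be annotated so that all traces through $v_i$ are in the encoding. A tuple describes a model iff it lies in $\prod_iB_{\alpha,i}$ for some $\alpha$. ∎

*Example 1.* For $\mathsf{AX}\,g\lor\mathsf{AX}\,\neg g$ with one input, let $N$ consist of the root. The allowed values of $g$ in its two children are $(0,0)$ and $(1,1)$. They do not form a box, so a hidden output is necessary. In particular, we must read the reduction of [3] with its propositions for universal subformulas: the optional inlining suggested there would turn this formula into a tautology.

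**Step B (from machines to colourings).** Fix a two-counter machine $M$ with states $Q$ and a non-halting initial state $q_0$. By alternating between two copies of the non-halting states, we may assume that every step changes the state. Add a third counter that every step increments. Configurations have the form $(q,a_1,a_2,a_3)$, and the initial one is $c_0=(q_0,0,0,0)$. Two configurations are *neighbours* if they are equal or one is the successor of the other.

Let $m=3|Q|$, fix a bijection $\iota:Q\times[3]\to[m]$, and set
$$\mathit{code}(q,a_1,a_2,a_3)=\{\,ma_j+\iota(q,j)\mid j\in[3]\,\}.$$
A *vertex* is a set $Y$ such that, for some neighbours $c,c'$,
$$\mathit{code}(c)\subseteq Y\subseteq\mathit{code}(c)\cup\mathit{code}(c').\tag{1}$$
Thus vertices have between three and six elements. Two vertices are *adjacent* if one results from the other by adding one element.

The vertex $\mathit{code}(c_0)$ is *fixed to 1*, and the codes of rejecting configurations are *fixed to 0*. All other vertices are *free*. A *colouring* is a map from vertices to $\{0,1\}$ that respects the fixed values and gives adjacent vertices different values.

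Call a property of finite sets *definable* if one first-order sentence expresses it on $[0,n]$, for all $n$ and all $Y\subseteq[n]$. The sentence may use order, residues modulo $m$, and membership in $Y$.

Being a vertex is definable by a sentence computable from $M$. The sentence guesses the three elements of $\mathit{code}(c)$, whose residues identify the state. It then lists the finitely many ways of passing to a neighbour. Each way compares these elements with constants and shifts them by constants, so (1) can be expressed without quantifying over $\mathit{code}(c')$. Being fixed to 0 or to 1 is definable in the same way.

**Lemma 2.** *If $M$ rejects, then some finite set of vertices has no colouring. If $M$ accepts, then the whole graph has a definable colouring.*

*Proof.* The codes of neighbours are connected: add the elements of one code, then remove those of the other. If $M$ rejects, a path therefore joins $\mathit{code}(c_0)$ to a vertex fixed to 0. Both ends have three elements, so the path has even length. Its ends are fixed to different values, so it has no colouring.

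Suppose that $M$ accepts after $T$ steps in configuration $c_T$. Let $D$ be the set of all configurations whose run reaches $c_T$. Because of the third counter, each such run has at most $T$ steps, so $D$ is finite. By determinism, $D$ is closed under taking neighbours. It contains $c_0$ and no rejecting configuration.

Let $C$ be the set of vertices that contain the code of a member of $D$. Distinct neighbours have different states, so a vertex satisfying (1) contains no codes other than those of $c$ and $c'$. If it belongs to $C$, then both $c$ and $c'$ belong to $D$. Hence $C$ is finite, and its vertices contain only codes of members of $D$.

Adjacent vertices share a code, so either both or neither are in $C$. Put
$$\chi(Y)=\begin{cases}|Y|\bmod2&\text{if }Y\in C,\\(|Y|+1)\bmod2&\text{otherwise.}\end{cases}$$
This is a colouring. It is definable because $C$ is finite and $|Y|\le6$. ∎

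**Step C (the CTL\* formula).** Fix $d\ge2$, and let
$$\Gamma=[0,d-1],\qquad Z=\{0,1,\#_1,\dots,\#_{d-1}\}.$$
For $n\ge2$, identify each vertex $Y\subseteq[n-2]$ with its characteristic word in $\Gamma^n$. These words end in $00$. All other words in $\Gamma^n$ are called *idle*.

For $\gamma\in\Gamma^n$, $b\in\Gamma$ and $x\in\{0,1\}$, define $R_b(\gamma,x)\subseteq Z\times Z$ as follows.

| $\gamma$ | $R_0(\gamma,x)$ | $R_1(\gamma,x)$ | $R_b(\gamma,x)$ for $b\ge2$ |
|---|---|---|---|
| idle | $\{0,1\}\times\{0,1\}$ | $\{(\#_1,\#_1)\}$ | $\{(\#_b,\#_b)\}$ |
| fixed to $y$ | $\{(y,y)\}$ | $\{(\#_1,\#_1)\}$ | $\{(\#_b,\#_b)\}$ |
| free | $\{(x,x)\}$ | $\{(0,1),(1-x,1-x)\}$ | $\{(\#_b,\#_b)\}$ |

Every entry is a box. The union $P(\gamma)=\bigcup_bR_b(\gamma,x)$ does not depend on $x$.

*Example 2.* For $d=2$ and free $\gamma$, we have $P(\gamma)=\{(0,0),(0,1),(1,1)\}$. Covering this set takes two boxes, one containing $(0,0)$ and one containing $(1,1)$. Either may take $(0,1)$. This choice will determine the colour of $\gamma$.

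Let $K_n$ consist of the tuples $(l,u,z,z')\in\Gamma^n\times\Gamma^n\times Z\times Z$ such that $l\le u$ and one of the following holds:

- **(K1)** $l=u$ and $(z,z')\in P(l)$;
- **(K2)** $l\ne u$, some word in $[l,u]$ is idle, and $z,z'\in\{0,1\}$;
- **(K3)** $l\ne u$, no word in $[l,u]$ is idle, and $z=z'\in\{0,1\}$.

We split such a tuple into $n+1$ *parts*:
$$u_1,\quad(l_1,u_2),\quad\dots,\quad(l_{n-2},u_{n-1}),\quad(l_{n-1},u_n,z),\quad(l_n,z').$$
Boxes in $K_n$ always refer to these $n+1$ coordinates. Note that $u_i$ and $l_i$ lie in different parts, as do $z$ and $z'$.

We store tuples in trees with one input $r$ and one output $g$. Write direction 1 for $r$ and 0 for $\neg r$. The nodes $1^i$ form the *spine*.

- The *length* of a tree is the least $n$, if any, that violates "$g$ holds in $1^n$ iff $m$ divides $n$".
- *Tooth $i$* consists of the values of $g$ in $1^i0,1^i0^2,\dots,1^i0^\ell$. Here $\ell$ is a constant large enough that we can fix a surjection $\{0,1\}^\ell\to\Gamma\times\Gamma\times Z$.
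- The *content* of a tree of length $n\ge2$ is the tuple whose $i$-th part is read from tooth $i$ through this surjection, for $i\in[n+1]$. Unused fields are ignored.

**Lemma 3.** *From $M$ and $d$ one can compute a CTL\* formula $\Phi_M$ whose models are exactly the trees with some length $n\ge2$ and with content in $K_n$.*

*Proof.* Consider the infinite word whose $i$-th letter consists of the value of $g$ in $1^i$ and the bits of tooth $i$. We show that the condition is first-order on this word.

The length is the first violation of a local rule: among the first $m$ positions only position 0 has $g$, and afterwards $g$ repeats its value from $m$ positions earlier. Below the length, $g$ reveals residues modulo $m$. By Step B, we can therefore say that a word is idle, free, or fixed to a given value. To say that $[l,u]$ has no idle word, say that $u$ is a vertex, name its at most six elements, and test every subset that contains $l$. The remaining conditions are immediate.

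By (F1), we obtain an LTL formula $\varphi$. Replace its proposition for the $j$-th tooth bit by $\mathsf E(\mathsf G\neg r\land\mathsf X^jg)$, and let $\Phi_M=\mathsf E(\mathsf Gr\land\varphi)$. ∎

**Step D (from covers to colourings).** This is the central step.

**Lemma 4.** *If $K_n$ is a union of at most $d^{n+1}$ boxes, then the vertices contained in $[n-2]$ have a colouring.*

*Proof.* Given two tuples in one box, we may *mix* them by taking each part from either tuple. The result lies in the same box, and hence in $K_n$.

*(i) If a box contains tuples $(\gamma,\gamma,\cdot,\cdot)$ and $(l,u,\cdot,\cdot)$, then $\gamma\in[l,u]$.* For each $i$, mixing parts $i$ and $i+1$ gives tuples whose lower and upper bounds at position $i$ are $(l_i,\gamma_i)$ and $(\gamma_i,u_i)$. Both tuples are in $K_n$, so $l_i\le\gamma_i\le u_i$.

*(ii) We account for all boxes.* Define
$$Z_\gamma=\begin{cases}Z\setminus\{1\}&\text{if $\gamma$ is idle},\\Z\setminus\{1-y\}&\text{if $\gamma$ is fixed to $y$},\\Z\setminus\{\#_1\}&\text{if $\gamma$ is free.}\end{cases}$$
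This set has $d$ elements, and $(z,z)\in P(\gamma)$ for each $z\in Z_\gamma$. For distinct $z,z'\in Z_\gamma$, at least one of $(z,z')$ and $(z',z)$ is outside $P(\gamma)$.

Thus $K_n$ contains the $d^{n+1}$ tuples $(\gamma,\gamma,z,z)$ with $z\in Z_\gamma$. No two of them share a box: for different $\gamma$ this follows from (i), and for equal $\gamma$ from mixing the last two parts. So there are exactly $d^{n+1}$ boxes, each containing exactly one of these tuples. We name them $B(\gamma,z)$ accordingly.

*(iii) We define the colours.* A fixed vertex gets its fixed value. For a free vertex $\gamma$, choose a box containing $(\gamma,\gamma,0,1)$. By (i), it is $B(\gamma,y)$ for some $y$. Mixing gives $(y,1)\in P(\gamma)$, so $y\in\{0,1\}$. Set $\chi(\gamma)=1-y$.

*(iv) Every edge sees both colours.* Let $l\le u$ be adjacent vertices, so that $[l,u]=\{l,u\}$, and let $x\in\{0,1\}$. By (K3), the tuple $(l,u,x,x)$ lies in some box $B(\gamma,z)$. By (i), $\gamma\in\{l,u\}$. We show that $\chi(\gamma)=x$.

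The words $l$, $u$ and $\gamma$ all end in $00$. Exchanging either of the last two parts between the tuples considered here therefore changes only the entry from $Z$. Taking part $n$ from $(\gamma,\gamma,z,z)$ gives $(l,u,z,x)\in K_n$, so $z=x$ by (K3).

If $\gamma$ is fixed, then $x\in Z_\gamma$ forces $x=\chi(\gamma)$. If $\gamma$ is free and $x\ne\chi(\gamma)$, then $B(\gamma,x)$ is the box chosen in (iii), so it contains $(\gamma,\gamma,0,1)$. Taking the last two parts from this tuple gives $(l,u,0,1)\in K_n$, contrary to (K3).

Hence both colours occur in $\{l,u\}$, and $\chi$ is a colouring. ∎

**Step E (from colourings to encodings).** A colouring tells us which boxes to use. One extra hidden bit makes the colouring unnecessary.

**Lemma 5.** *(a) If the graph has a definable colouring $\chi$, then $\Phi_M$ has a first-order encoding with hidden letters $\Gamma$. (b) For every $M$, one can compute a first-order encoding of $\Phi_M$ with hidden letters $\Gamma\times\{0,1\}$.*

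*Proof.* (a) Let $b$ be the hidden letter of the root and $\gamma_i$ that of the node $1^i$. For a tree of length $n$, write $\gamma=\gamma_1\dots\gamma_n$. Let $x=\chi(\gamma)$ if $\gamma$ is a vertex, and $x=0$ otherwise.

The trace with inputs $1^\omega$ must show that the tree has a length $n\ge2$. The trace with inputs $1^i0^\omega$, for $i\ge1$, must pass these tests:

1. If $i\le n$, then $\gamma_i\le u_i$, with equality if $b\ne0$.
2. If $2\le i\le n+1$, then $l_{i-1}\le\gamma_{i-1}$, with equality if $b\ne0$.
3. If $i=n$, then $z$ is in the first factor of $R_b(\gamma,x)$.
4. If $i=n+1$, then $z'$ is in the second factor of $R_b(\gamma,x)$.

All other traces are allowed.

The trace with inputs $1^i0^\omega$ contains tooth $i$ and the annotated spine up to $1^i$. It shows whether $n>i$, and otherwise it shows $n$. So each test depends only on this trace, and it is first-order as in Lemma 3.

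A tree of length $n\ge2$ has an annotation passing all tests iff there are $b$ and $\gamma$ with
$$l\le\gamma\le u,\qquad(b=0\ \text{ or }\ l=u),\qquad(z,z')\in R_b(\gamma,x).$$
For $l=u$, this is (K1). For $l\le u$ with $l\ne u$, the allowed pairs $(z,z')$ form the union of the sets $R_0(\gamma,x)$ over $\gamma\in[l,u]$. If some such $\gamma$ is idle, the union is $\{0,1\}^2$, as in (K2). Otherwise $[l,u]$ contains two adjacent vertices. Their colours differ, so the union is $\{(0,0),(1,1)\}$, as in (K3).

(b) Use the same tests, but let $x$ be the extra hidden bit of the root. Only the last case of the argument changes. Fixed vertices have three elements, so at least one of two adjacent vertices is free. That vertex now contributes both $(0,0)$ and $(1,1)$. ∎

Now take $d=2^h$ and apply (F1) to the encodings of Lemma 5. From $M$ we compute $\Phi_M$ together with an LTL $(h+1)$-encoding.

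If $M$ accepts, then $\Phi_M$ has an LTL $h$-encoding, by Lemmas 2 and 5(a).

Conversely, suppose that $\Phi_M$ has any $h$-encoding. Apply Lemma 1 to $N=\{1^0,\dots,1^n\}$, labelled so that the length is $n$. The teeth $1,\dots,n+1$ lie in different subtrees below $N$. Choose one subtree for each value of each part, and fix the subtree at node $0$. This shows that $K_n$ is a union of at most $d^{n+1}$ boxes, for every $n\ge2$. By Lemmas 4 and 2, $M$ does not reject.

Together with (F3), this proves our main result.

**Theorem 1.** *Fix $h\ge1$. Consider CTL\* formulas with one input and one output, each supplied with an LTL $(h+1)$-encoding. No terminating algorithm accepts all such formulas that have an LTL $h$-encoding and rejects all that have no $h$-encoding.*

*In particular, the existence of an LTL $h$-encoding is undecidable, and no algorithm translates every CTL\* formula into an LTL encoding with the least number of hidden outputs.*

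The negative instances have no $h$-encoding of any kind. The theorem therefore also applies to richer linear-time targets, such as universal co-Büchi word automata.

### Formula Size

The statement that a given LTL formula encodes a given CTL\* formula is a monadic second-order sentence about the binary tree. By (F2), it is decidable. A computable bound on the size of a smallest LTL $h$-encoding would thus let us test all candidates, contradicting Theorem 1.

**Theorem 2.** *Let $h\ge1$ and let $f$ be a total computable function. Some CTL\* formula $\Phi$ with one input and one output has both an LTL $(h+1)$-encoding $\Psi$ and an LTL $h$-encoding, but all of its LTL $h$-encodings are larger than $f(|\Phi|+|\Psi|)$.*

### Tree Automata

Say that a top-down automaton on finite binary trees has *degree $d$* if it has one initial state and at most $d$ transitions for each state and symbol. Degree 1 means deterministic.

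Consider the finite trees whose inner nodes are $1^0,\dots,1^n$ for some $n\ge2$, labelled so that the length is $n$. Their leaves carry symbols from $\Gamma\times\Gamma\times Z$. The leaves $1^i0$ for $i\in[n]$, followed by $1^{n+1}$, hold the parts of the content. Let $L_M$ consist of those trees whose content is in $K_n$. The first-order description in Lemma 3 shows that $L_M$ is effectively regular.

An automaton of degree $d$ has at most $d^{n+1}$ ways to choose transitions on the inner nodes, and each way accepts a box of leaf labellings. If it recognises $L_M$, then $M$ does not reject, by Lemmas 4 and 2.

If $M$ accepts, an automaton for $L_M$ can guess a hidden letter in each inner node. It checks the shape of the tree and the tests of Lemma 5(a) deterministically along each path, so it has degree $d$. Applying (F3) once more gives the following.

**Theorem 3.** *For every fixed $d\ge2$, it is undecidable whether a regular language of finite binary trees is recognised by a top-down automaton of degree $d$.*

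## 4 Encoding ATL\*

A witness for $\mathsf E\varphi$ is a single path. A witness for $\langle\!\langle J\rangle\!\rangle\varphi$ is a strategy, so its obligation is copied to every branch that the opponents can choose. We use this to make doubly exponentially many obligations meet in each of many nodes.

**The formula.** Take inputs $r,s$ and outputs $\mathit{start},\mathit{item},o_1,\dots,o_n$. The values of $o_1,\dots,o_n$ give each node an *address* in $[0,2^n-1]$. Let
$$\Phi_n=\mathsf{AG}\Big(\mathit{start}\to\langle\!\langle\{s\}\rangle\!\rangle\Big[\mathit{item}\ \mathsf U\ \big(\mathit{item}\land\bigwedge_{i\in[n]}(o_i\leftrightarrow\mathsf{FG}\,o_i)\big)\Big]\Big).$$
On a path whose address stabilises, the path formula says that the final address occurs in the current block of items. Such membership tests are a classical source of doubly exponential bounds [5, 10].

Let $\mathcal A$ be the family of subsets of $[2^n-1]$ with $2^{n-1}$ elements. Then
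$$|\mathcal A|=\binom{2^n-1}{2^{n-1}}\ge2^{2^n-n-1}.$$

**The trees.** For $\mathcal F\subseteq\mathcal A$, build a tree $T(\mathcal F)$ in which $\mathit{start}$ and $\mathit{item}$ are always false. The first few values of $s$ select any member of $\mathcal F\cup\{\{0\}\}$. The next few values of $r$ select any element of that member, which is the address from then on. Members of $\mathcal A$ have equal size and avoid 0. Hence the agent $s$ can force the final address into a set $S\in\mathcal A$ iff $S\in\mathcal F$.

Let $w_0\dots w_L$ be an output word with one block for each $S\in\mathcal A$. The block lists the addresses in $S$ with $\mathit{item}$ true, and $\mathit{start}$ marks exactly its first letter. Each block is followed by a letter with all outputs false.

Let $N$ be the set of nodes of depth at most $L$ that are reached with $s$ always true, so $|N|=2^{L+1}-1$. Give the nodes of $N$ at depth $i$ the output $w_i$, and attach subtrees as follows.

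- At a node of $N$ of depth less than $L$, both directions with $\neg s$ lead to a tree with all outputs false.
- At each of the $2^L$ nodes $v\in N$ of depth $L$, choose $\mathcal F_v,\mathcal G_v\subseteq\mathcal A$. Both directions with $\neg s$ lead to $T(\mathcal F_v)$, and both directions with $s$ lead to $T(\mathcal G_v)$.

Consider a node at which the block of $S$ starts. The agent must keep $s$ true until it reaches depth $L$, since otherwise the final address is 0, which no item has. Meanwhile $r$ can steer to any descendant $v\in N$ of depth $L$. From $v$, the agent wins iff $S\in\mathcal F_v\cup\mathcal G_v$. Every such $v$ lies below a start of every block, so
$$\text{the tree satisfies }\Phi_n\iff\mathcal F_v\cup\mathcal G_v=\mathcal A\text{ for all }v.$$

**The lower bound.** There are $2^{|\mathcal A|\cdot2^L}$ choices in which $\mathcal G_v=\mathcal A\setminus\mathcal F_v$ for all $v$, and each gives a model. Take two different choices. Up to symmetry, there are $v$ and $S$ with $S\in\mathcal F'_v\setminus\mathcal F_v$. Mixing $\mathcal F_v$ with $\mathcal G'_v$ omits $S$ and gives a tree that is not a model. So no two of these choices share a box.

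By Lemma 1, every $h$-encoding satisfies $h(2^{L+1}-1)\ge|\mathcal A|\cdot2^L$. Hence $h>|\mathcal A|/2$.

**The upper bound.** This follows from known constructions. For every ATL\* formula $\Phi$, Bozzelli and Murano [4, Theorem 1] construct an alternating parity automaton of size $2^{2^{O(|\Phi|\log|\Phi|)}}$. A tree satisfies $\Phi$ iff the automaton accepts some extension of the tree by labels for subformulas.

Removing alternation costs one exponential [14], and the extra labels can then be projected away. We obtain a nondeterministic parity tree automaton for $\Phi$ with triply exponentially many states.

Let the hidden outputs of each node spell, in binary, a state and one successor state per direction. This takes doubly exponentially many bits. An LTL formula checks along each path that these labels start in the initial state, form transitions, agree with the direction taken, and satisfy the parity condition.

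**Theorem 4.** *For every $n\ge1$, there is a realisable ATL\* formula of size $O(n)$, with two inputs and $n+2$ outputs, whose $h$-encodings all have $h>2^{2^n-n-2}$. Every ATL\* formula $\Phi$ has an LTL $h$-encoding with $h\le2^{2^{\mathrm{poly}(|\Phi|+|I|)}}$.*

Hidden outputs that a formula does not mention can be dropped. Every LTL encoding of $\Phi_n$ therefore has at least doubly exponential size, whereas the encoding of CTL\* in [3] is singly exponential.

## 5 Conclusion

We studied reductions to LTL synthesis that add outputs and preserve models. For CTL\*, no such reduction can always minimise the number of added outputs, and saving one output has no computable cost bound in formula size. For ATL\*, such reductions exist, but need doubly exponentially many outputs in the worst case.

Our undecidability proof separates $h$ from $h+1$. We do not know whether the least number of hidden outputs can be approximated within an additive constant or a constant factor. We also leave open which fragments of ATL\* have encodings of singly exponential size.
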